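# Invariants of Causal Abstraction, Completely Classified

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which causal queries are preserved by causal abstraction. A query is an arbitrary rule assigning a Markov kernel to every causal Bayesian network over a given graph. We prove that a query commutes with abstractions if and only if it is a convex combination of string diagrams in the free Markov category of the graph. The weights are unique and do not depend on the model. No continuity or algebraic form is assumed, and a query that commutes up to error $\delta$ is within $\delta$ of such a combination, whatever the graph and the state spaces. From this we derive the Markov factorization and the do-operator. Under hidden confounding, we show that every invariant inference from observational data is assembled from kernels that do-calculus identifies, and we give the exact graphical criterion. For well-posed cyclic models, we prove that the invariant semantics correspond bijectively to probability measures on acyclic unrollings of the graph.

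## 1 INTRODUCTION

This paper classifies the causal queries that give consistent answers at all levels of abstraction. Theories of abstraction usually start from a list of quantities, such as interventional distributions, and ask which maps between models respect them (Rubenstein et al., 2017; Beckers and Halpern, 2019). Englberger and Dhami (2025) describe abstractions as deterministic natural transformations and organize them into a category. They show that these maps preserve interventional distributions and, extending Anand et al. (2023), that do-calculus transfers across levels. Their category allows the converse question. If consistency under abstraction is all we require of a causal quantity, what can that quantity be?

We show that it must be the outcome of an experiment of the following kind: draw a string diagram from a fixed distribution, and run the mechanisms of the model on it (Theorem 3.1). The theorem is stable under approximation and extends to continuous variables. We then obtain three further classifications.

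- If a rule for the effect of $X$ on $Y$ is also invariant under merging and deleting nodes, it is a mixture of $p(y\mid do(x))$ and two kernels that ignore $x$ (Theorem 4.1).
- If an invariant query can be computed from observational data despite hidden confounders, it is a mixture of sum-product expressions in identifiable interventional distributions (Theorem 4.2).
- An invariant semantics for well-posed cyclic models must unroll the cycles, by a random schedule that does not depend on the mechanisms (Theorem 4.3). Englberger and Dhami leave the treatment of cycles open.

The closest work on abstraction is that of Lorenz and Tull (2026), who define abstractions as natural transformations relative to a chosen set of queries. There the queries are part of the data, whereas we solve for them. Axiomatic treatments of causality such as Galles and Pearl (1998) take interventions as primitive. Completeness theorems for do-calculus (Shpitser and Pearl, 2006; Huang and Valtorta, 2006) concern targets already written with the do-operator. Our queries need not be written in any language.

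Naturality has been used to classify operations on unconditional distributions. Examples are linear opinion pools (McConway, 1981) and natural transformations involving the probability monad (Dahlqvist et al., 2016; Blanchi and Paquet, 2024). In the deterministic setting, natural operations on algebras are terms, as one sees by evaluating them on a free algebra (Lawvere, 1963). We borrow that idea. Our substitute for the free algebra is a model that records its own history. Averaging over random abstractions of this model turns its states into string diagrams.

## 2 CAUSAL MODELS, DIAGRAMS AND QUERIES

Let $G$ be a finite DAG with node set $V$. We write $\|\cdot\|$ for total variation distance, with values in $[0,1]$.

**Definition 2.1.** A **model** $M$ over $G$ consists of finite nonempty sets $M_v$ and strictly positive kernels $K^M_v:M_{pa(v)}\to M_v$. For a list $I$ of nodes, $M_I$ is the corresponding product. The observational distribution is $p^M=\prod_vK_v^M$. An **abstraction** $\tau:M\to M'$ is a family of maps $\tau_v:M_v\to M'_v$ such that

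$$(\tau_v)_*K_v^M(\cdot\mid a)=K_v^{M'}(\cdot\mid\tau a)\qquad\text{for all }v\text{ and }a\in M_{pa(v)}.\tag{1}$$

The **product** $M\otimes M'$ has state spaces $M_v\times M'_v$ and runs the two models independently.

Models are Markov functors from the free Markov category $Free_G$ to finite stochastic maps (Jacobs et al., 2019). Condition (1) is Definition 3.1 of Englberger and Dhami (2025) with the graph held fixed. Positivity makes each $\tau_v$ surjective. Any broader notion of abstraction can only have fewer invariants.

Fix a list $I=(I_1,\dots,I_m)$ of input nodes and a list $O$ of output nodes. Repetitions are allowed.

**Definition 2.2.** A **diagram** $D:I\to O$ is a finite acyclic directed graph whose vertices have types in $V$, with the following data.

- There are distinct parentless **input** vertices of types $I_1,\dots,I_m$. All other vertices are **boxes**.
- A box of type $v$ has exactly one parent of each type in $pa(v)$, and no other parents.
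- There is a list of **output** vertices of types $O$, possibly with repetitions. Every box is an output or an ancestor of one.

The kernel $D_M:M_I\to M_O$ places its argument on the inputs, samples each box once from its mechanism, and returns the outputs.

Up to isomorphism, diagrams are the morphisms $I\to O$ of $Free_G$ (Fritz and Liang, 2023). They may use a mechanism several times, as in the inflations of Wolfe et al. (2019). Since $G$ is acyclic, the number of boxes is bounded by a constant $B=B(G,O)$. The set $\mathcal D$ of diagrams $I\to O$ is therefore finite.

**Definition 2.3.** A **query** $Q:I\to O$ is any assignment of a kernel $Q_M:M_I\to M_O$ to every model $M$. Its **defect**, and its distance from another query, are

$$\operatorname{def}(Q)=\sup_{\tau:M\to M',\,x}\|\tau_*Q_M(x)-Q_{M'}(\tau x)\|,\qquad d(Q,Q')=\sup_{M,x}\|Q_M(x)-Q'_M(x)\|.$$

The query is **invariant** if its defect is zero. For a probability vector $w$ on $\mathcal D$, we put $Q^w_M=\sum_Dw_DD_M$.

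**Example 2.1.** Let $G$ have edges $Z\to X$, $Z\to Y$ and $X\to Y$. There are three diagrams $X\to Y$. The $X$-parent of the output is either the input, a box sharing its $Z$-parent with the output, or a box with its own $Z$-parent. These give

$$p(y\mid do(x)),\qquad p(y),\qquad \sum_{x'}p(x')\,p(y\mid do(x')).\tag{2}$$

The conditional $p(y\mid x)$ is a query but is not invariant. If $K_Y$ ignores $x$, then collapsing $M_X$ to a point is an abstraction, although $X$ and $Y$ may be dependent.

## 3 Classifying the Invariant Queries

### 3.1 A model that records its history

Choose $0<\eta<1/(m+1)$, an integer $N$, and a finite partition $\Omega$ of $[0,1)$ into half-open intervals. A **tag** is a pair $t=(i,\omega)\in\{0,\dots,N-1\}\times\Omega$, drawn with probability $|\omega|/N$. Put

$$J_v=\{j:I_j=v\},\qquad m_v=|J_v|,\qquad c_v=1-(m_v+1)\eta .$$

**Definition 3.1.** The **recording model** $U=U(\eta,N,\Omega)$ is defined in topological order by

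$$U_v=J_v\ \sqcup\ \big(U_{pa(v)}\times\{\text{tags}\}\big).$$

Given parent values $a$, its mechanism at $v$ draws a fresh tag $t$ and returns

- $(a,t)$ with probability $c_v$;
- $(a',t)$ with probability $\eta$, where $a'$ is drawn independently from $p^U_{pa(v)}$;
- each $j\in J_v$ with probability $\eta$.

The marginal $p^U_{pa(v)}$ involves only earlier mechanisms, and all kernels are positive by induction. We write $\mathbf j=(1,\dots,m)\in U_I$.

A state of $U$ is a nested term. Its **skeleton** is obtained by erasing all $\Omega$-coordinates. Each $u\in U_O$ determines a diagram $\operatorname{sh}(u)$, its **shape**. The inputs are the symbols $1,\dots,m$, and the boxes are the other distinct typed subterms of the skeletons of the entries of $u$. A box $(\bar a,i)$ has the entries of $\bar a$ as parents. The outputs are the skeletons of the entries of $u$.

**Lemma 3.1.** *A sample from $D_U(\mathbf j)$ has shape $D$ with probability at least $1-B(m+1)\eta-B^2/N$. Hence the law of the shape under $Q^w_U(\mathbf j)$ tends to $w$ as $\eta\to0$ and $N\to\infty$.*

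*Proof.* The shape is $D$ whenever every box takes the first branch of its mechanism and the boxes draw distinct indices $i$. Apply a union bound. ∎

The next lemma holds for every tuple $u$, however improbable. This is what lets it control an arbitrary query.

**Lemma 3.2.** *Let $\varepsilon>0$, and let finitely many pairs $(M,x)$ with $x\in M_I$ be given. There is one recording model $U$ such that, for each pair, there is a random abstraction $\tau:U\to M$ with $\tau\mathbf j=x$ and*

$$\|\operatorname{Law}(\tau u)-\operatorname{sh}(u)_M(x)\|\le\varepsilon\qquad\text{for every }u\in U_O.\tag{3}$$

*Proof.* We choose $\eta$ small, then $N$ large, then $\Omega$ fine. Each choice can be made for all pairs at once, so we describe one pair.

*Corrected mechanisms.* Let $p_v^M$ be the observational marginal at $v$, and let $e_v=\sum_{j\in J_v}\delta_{x_j}$ be a sum of point masses. Define

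$$R_v=\frac{p^M_v-\eta e_v}{1-m_v\eta},\qquad L_v(\cdot\mid b)=\frac{K^M_v(\cdot\mid b)-\eta e_v-\eta R_v}{c_v}.$$

Both have total mass one, and $L_v\to K^M_v$ as $\eta\to0$. Since $M$ is positive, we can fix $\eta$ so that each $L_v(\cdot\mid b)$ is a probability distribution within $\varepsilon/(2B)$ of $K^M_v(\cdot\mid b)$. Averaging the definition of $L_v$ gives

$$\sum_bp^M_{pa(v)}(b)\,L_v(\cdot\mid b)=R_v.\tag{4}$$

Choose step functions $f_v(b,\cdot):[0,1)\to M_v$, with half-open steps, that send Lebesgue measure to $L_v(\cdot\mid b)$. Let $z$ be their total number of break points. Fix $N$ with $(B^2+Bz)/N\le\varepsilon/2$. Choose $\Omega$ so that the fractional part of $N\zeta$ is an endpoint for each break point $\zeta$. Then every $f_v(b,\cdot)$ is constant on every interval $(i+\omega)/N$.

*The abstraction.* For each $v$ and each skeleton $\bar a$ of an element $a\in U_{pa(v)}$, draw an independent uniform permutation $\pi_{v,\bar a}$ of $\{0,\dots,N-1\}$. Define recursively

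$$\tau_v(j)=x_j,\qquad \tau_v(a,i,\omega)=f_v\Big(\tau a,\ \frac{\pi_{v,\bar a}(i)+\omega}{N}\Big).$$

We check (1) in topological order, for any outcome of the permutations. For fixed $a$ and a fresh tag $t$, the value $\tau_v(a,t)$ has law $L_v(\cdot\mid\tau a)$. By induction, $\tau$ sends $p^U_{pa(v)}$ to $p^M_{pa(v)}$. With (4) we obtain

$$(\tau_v)_*K^U_v(\cdot\mid a)=c_vL_v(\cdot\mid\tau a)+\eta R_v+\eta e_v=K_v^M(\cdot\mid\tau a).$$

*The estimate.* Fix $u$ and put $D=\operatorname{sh}(u)$. Call the intervals $[s/N,(s+1)/N)$ **slots**. A box $(\bar a,i)$ of type $v$ is assigned the slot $s=\pi_{v,\bar a}(i)$. Boxes that use the same permutation have distinct indices $i$. Their slots are therefore sampled without replacement, independently of the slots given by other permutations.

We can thus couple the slots with independent uniform numbers $r_d\in[0,1)$, one for each box $d$, so that every $r_d$ lies in the slot of $d$ except with probability $B^2/N$. The probability that some $r_d$ lies in a slot with an interior break point is at most $Bz/N$.

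Outside these two events, induction on subterms shows that $\tau u$ is the output of $D$ on input $x$ when each box $d$ of type $v$ applies $f_v(\cdot,r_d)$. That output is distributed as $D$ run with the mechanisms $L_v$. Replacing $L_v$ by $K^M_v$ at no more than $B$ boxes changes its law by at most $\varepsilon/2$. This proves (3). ∎

### 3.2 Invariant queries are mixtures of string diagrams

**Theorem 3.1.** *A query is invariant if and only if it equals $Q^w$ for a probability vector $w$ on $\mathcal D$, and this $w$ is unique. More generally, every query $Q$ satisfies*

$$\tfrac12\operatorname{def}(Q)\ \le\ \min_wd(Q,Q^w)\ \le\ \operatorname{def}(Q),$$

*and $d(Q^w,Q^{w'})=\|w-w'\|$ for all $w,w'$.*

*Proof.* **Sufficiency:** Applying (1) box by box gives $\tau_*D_M(x)=D_{M'}(\tau x)$. Hence each $Q^w$ is invariant, and the triangle inequality gives $\operatorname{def}(Q)\le2d(Q,Q^w)$.

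**Necessity:** Put $\delta=\operatorname{def}(Q)$. Take $\varepsilon>0$ and finitely many pairs $(M,x)$, and let $U$ be given by Lemma 3.2. Let $w$ be the law of $\operatorname{sh}(u)$ for $u\sim Q_U(\mathbf j)$.

For each pair, every outcome of $\tau$ satisfies $\|\tau_*Q_U(\mathbf j)-Q_M(x)\|\le\delta$. By convexity, the average $\mathbb E_\tau[\tau_*Q_U(\mathbf j)]$ is also within $\delta$ of $Q_M(x)$. The distribution $Q_U(\mathbf j)$ does not depend on $\tau$, so (3) puts this average within $\varepsilon$ of $Q^w_M(x)$. Thus

$$\|Q_M(x)-Q^w_M(x)\|\le\delta+\varepsilon.\tag{5}$$

For each triple $(M,x,\varepsilon)$, condition (5) defines a closed subset of the simplex of weights. We have shown that any finitely many of these sets intersect. By compactness some $w$ lies in all of them, and then $d(Q,Q^w)\le\delta$.

**Uniqueness:** We have $d(Q^w,Q^{w'})\le\|w-w'\|$ because kernels contract total variation. Reading off the shape in Lemma 3.1 gives the reverse inequality. ∎

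### 3.3 Recovering the free Markov category

Call $Q$ **multiplicative** if $Q_{M\otimes M'}=Q_M\otimes Q_{M'}$ for all $M,M'$.

**Corollary 3.1.** *The map $D\mapsto(D_M)_M$ is a bijection from the morphisms $I\to O$ of $Free_G$ to the invariant multiplicative queries.*

*Proof.* Diagrams are multiplicative, and distinct diagrams give distinct queries by Theorem 3.1. Suppose $Q^w$ is multiplicative, and evaluate it on $U\otimes U$ at $(\mathbf j,\mathbf j)$. By Lemma 3.1, the two components have equal shapes with probability tending to one. They are also independent, and each shape has law tending to $w$. Hence $\sum_Dw_D^2=1$, so $w$ is a point mass. ∎

Englberger and Dhami assume that a change of graph is given by a Markov functor $\iota:Free_{G'}\to Free_G$. Corollary 3.1 shows that this form is forced. Consider any functor from models over $G$ to models over $G'$ that preserves products and acts on state spaces and abstractions through a fixed clustering of nodes. Each high-level mechanism is then an invariant multiplicative query, and hence a diagram. These diagrams define $\iota$.

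### 3.4 Continuous variables

**Theorem 3.2.** *Theorem 3.1 also holds for queries defined on all models with standard Borel state spaces and arbitrary kernels, where abstractions are the measurable maps satisfying (1).*

*Proof.* See Appendix A.1. ∎

## 4 Deriving Prior Notions from Invariance

### 4.1 The Markov factorization and the do-operator

The product formula for a causal Bayesian network is usually justified by independence of noise terms. It also follows from invariance.

**Corollary 4.1.** *Let $Q$ be an invariant query with no inputs and with outputs $V$. Suppose that under every $Q_M$, the conditional law of each node $v$ given its parents is $K^M_v$. Then $Q_M=\prod_vK^M_v$.*

*Proof.* Write $Q=Q^w$. Under $Q_U$, with probability at least $1-|V|\eta$, every entry $u_v$ has the form $(u_{pa(v)},t)$. The shape is then $G$ itself. By Lemma 3.1, $w$ is concentrated on this diagram. ∎

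We next let the graph vary, using the two graphical operations of Englberger and Dhami (2025). One may merge two nodes if the result is acyclic, multiplying their mechanisms. One may also delete a node with at most one child, summing it into the mechanism of that child if there is one.

**Definition 4.1.** An **effect rule** assigns a kernel $E_M:M_X\to M_Y$ to every model over every DAG with two distinct marked nodes $X,Y$. It is **invariant** if it is an invariant query on each marked DAG, and is unchanged when unmarked nodes are renamed, merged or deleted.

**Theorem 4.1.** *An effect rule is invariant if and only if there are constants $\alpha,\beta,\gamma\ge0$ with sum one such that, on every graph and model,*

$$E(y\mid x)=\alpha\,p(y\mid do(x))+\beta\,p(y)+\gamma\sum_{x'}p(x')\,p(y\mid do(x')).$$

*In particular, $p(y\mid do(x))$ is the only invariant effect rule that returns the mechanism $K_Y$ on the graph $X\to Y$.*

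*Proof.* **Sufficiency:** On each graph the three terms are diagrams. Merging or deleting unmarked nodes changes neither $p$ nor $p(\cdot\mid do(x))$ on the remaining variables.

**Necessity:** An isolated one-valued node can be added without changing $E$, since it can be deleted again. We can also add an edge $v\to v'$ that respects a topological order and is ignored by $K_{v'}$. To see this, give $v$ a new one-valued child and $v'$ a new one-valued parent. Deleting both returns the original model. Merging them and deleting the result adds the edge.

We may therefore assume that the DAG is complete and that its first node is unmarked. Delete the nodes after both marked nodes, last first. Then delete the nodes between the marked nodes, last first; each has exactly one child when it is deleted. Finally, merge the nodes before both marked nodes into one node $Z$.

If $X$ precedes $Y$, we reach the graph of Example 2.1. There Theorem 3.1 makes $E$ a fixed mixture of the kernels (2). None of these kernels changed during the reduction, so the same formula holds for the original model. If $Y$ precedes $X$, the reduced graph has a single diagram $X\to Y$, with value $p(y)$. In that case all three kernels equal $p(y)$, and the formula holds again.

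On the graph $X\to Y$ the formula reads $\alpha K_Y(y\mid x)+(1-\alpha)p(y)$, which gives the last claim. ∎

### 4.2 Counterfactuals

A causal Bayesian network does not determine counterfactuals, so they are sometimes supplied by a canonical coupling, such as the Gumbel-max construction of Oberst and Sontag (2019). No such choice is consistent across levels of abstraction.

**Corollary 4.2.** *On the graph $X\to Y$, the only invariant query $(X,X)\to(Y,Y)$ with marginals $K_Y(\cdot\mid x)$ and $K_Y(\cdot\mid x')$ is the independent coupling. In particular, no such query always makes the two outcomes equal when $x=x'$.*

*Proof.* On $U$ with input $\mathbf j$, the marginals force the two outputs to record the parents $1$ and $2$, respectively, with probability at least $1-2\eta$. Their shape then consists of two separate boxes fed by the two inputs. Apply Theorem 3.1 and Lemma 3.1. ∎

### 4.3 Do-calculus under hidden confounding

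Let $V=W\sqcup H$, where the hidden nodes $H$ have no parents. Inputs and outputs lie in the observed set $W$. A query is **observational** if it agrees on any two models with the same observed state spaces and the same observed distribution. Every procedure that computes a kernel from the observed distribution defines such a query.

For $S\subseteq W$, put

$$q_S=\sum_{x_H}p(x_H)\prod_{v\in S}K_v(x_v\mid x_{pa(v)})=p(x_S\mid do(x_{W\setminus S})).$$

Call $S$ **connected** if it is connected under the relation of sharing a hidden parent. Call a connected $S$ **intrinsic** if there is no connected $S'\supsetneq S$ in which every node of $S'\setminus S$ has a child in $S'$. The term is taken from Richardson et al. (2023).

We use the following result of Tian and Pearl (2002). If $A\subseteq W$ is ordered topologically as $v_1,\dots,v_k$ and $A'$ is a connected component of $A$, then

$$q_{A'}=\prod_{v_i\in A'}\frac{q_{\{v_1,\dots,v_i\}}}{q_{\{v_1,\dots,v_{i-1}\}}},$$

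and the terms on the right are marginals of $q_A$.

It follows that $q_S$ is computable from the observed distribution $q_W$ when $S$ is intrinsic. Starting from $A=W$, pass to the component containing $S$. If it is larger than $S$, sum out a node outside $S$ that has no child in it, and repeat. These steps are derivable in do-calculus (Huang and Valtorta, 2006).

**Definition 4.2.** A **district** of a diagram is a connected component of its observed boxes under sharing a hidden parent vertex. The **family** of a box consists of the box and its parents. A district is **plain** if the union of the families of its boxes contains no two distinct vertices of the same type. A diagram is **admissible** if every district $C$ is plain and its set of types $S(C)$ is intrinsic.

If all districts are plain, summing over the hidden vertices shows that the joint law of the observed boxes is

$$\prod_Cq_{S(C)},\tag{6}$$

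where each factor is evaluated at the values of $C$ and its observed parents. An admissible diagram is thus a sum-product expression in kernels identified by do-calculus.

**Theorem 4.2.** *A query is observational and invariant if and only if it is a mixture of admissible diagrams. Every observational query $Q$ is within distance $3\operatorname{def}(Q)$ of such a mixture.*

*Proof.* See Appendix A.2. ∎

*Remark.* For the diagram of $p(y\mid do(x))$, admissibility is the hedge criterion of Shpitser and Pearl (2006), whose parity construction we adapt in the proof. Plainness extends the absence of recanting districts (Shpitser, 2013), and a related condition appears in the counterfactual identification algorithm of Lorenz and Tull (2023). Those results concern prescribed families of targets, while Theorem 4.2 applies to every query.

**Example 4.1.** Hide $Z$ in Example 2.1. The only admissible diagram is the one for $p(y)$. Any observational rule for the effect of $X$ on $Y$ with defect $\delta$ is therefore within $3\delta$ of a rule that ignores $x$.

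### 4.4 Cyclic causal models

Now let $G$ be any finite directed graph. The mechanisms no longer come with an obvious joint distribution. One can solve structural equations simultaneously (Bongers et al., 2021), or unfold the cycles and pass to a limit (Baier et al., 2022). We determine which choices respect abstraction.

In this subsection, models are finite and kernels may have zeros, but every value must have positive probability for some parent configuration. Abstractions are surjections satisfying (1). An **unrolling** is a diagram without inputs that may be countably infinite. It must still be acyclic.

**Definition 4.3.** A **representation** of $M$ gives, for each $v$, a law $\rho_v$ on functions $g:M_{pa(v)}\to M_v$ such that $g(a)\sim K_v(\cdot\mid a)$ for all $a$. The model is **well-posed** if it has a representation such that, on every unrolling $D$, the equations

$$x_d=g_d(x_{pa(d)}),\qquad g_d\sim\rho_{\operatorname{type}(d)}\ \text{independently},$$

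almost surely have exactly one solution. We write $D_M$ for the law of its outputs. A **semantics** is any assignment of a distribution $Q_M$ on $M_O$ to every well-posed model.

For example, let $\Delta$ be the maximal in-degree and put $c=\max_v\big(1-\sum_x\min_aK_v(x\mid a)\big)$. Then $M$ is well-posed if $c\Delta<1$. Indeed, each $g_d$ can be made constant with probability at least $1-c$. A given box then starts a backward path of $n$ nonconstant functions with probability at most $(c\Delta)^n$.

The unrollings with outputs $O$ form a compact metrizable space, described in Appendix A.3.

**Theorem 4.3.** *A semantics is invariant if and only if*

$$Q_M=\int D_M\,d\mu(D)$$

*for a Borel probability measure $\mu$ on unrollings that does not depend on $M$. The measure $\mu$ is unique.*

*Proof.* See Appendix A.3. ∎

The equilibrium of synchronous updating is one example: it has one box per type and time step. Simultaneous solution of the equations is excluded.

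**Corollary 4.3.** *Suppose $G$ has a directed cycle and $O=V$. No invariant semantics is supported, for every $M$, on the tuples with $\prod_vK_v(x_v\mid x_{pa(v)})>0$.*

*Proof.* See the end of Appendix A.3. ∎

## 5 Conclusion

The category of causal abstractions determines the language of causal inference. Its invariant queries are the mixtures of string diagrams, and its multiplicative invariant queries form the free Markov category. Given agreement with the local mechanisms, the Markov factorization and the do-operator are the only invariant choices. Under hidden confounding, the kernels identified by do-calculus generate every invariant inference from observational data.

Three questions remain open. Our cyclic theorem covers well-posed models only, and unrollings with several solutions may support further semantics. Theorem 4.2 does not treat experimental data. Finally, we have not classified the invariants of the effect-focused abstractions of Englberger and Dhami, whose components are stochastic.

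# Supplementary Materials

## A MISSING PROOFS

### A.1 Proof of Theorem 3.2

Sufficiency is unchanged. For the rest, use $U_v=J_v\sqcup(U_{pa(v)}\times[0,1))$ with the mechanism $a\mapsto(a,t)$, where $t$ is uniform. Define the shape from the distinct subterms, erasing nothing. The shape is a Borel function, and it equals $D$ almost surely under $D_U(\mathbf j)$. This gives $d(Q^w,Q^{w'})=\|w-w'\|$.

Given $Q$, let $w$ be the law of the shape under $Q_U(\mathbf j)$. Fix $(M,x)$. There are jointly measurable maps $f_v(b,r)$ with $f_v(b,r)\sim K_v^M(\cdot\mid b)$ for uniform $r$ (Kallenberg, 2002, Lemma 3.22). For each $v$, choose an increasing sequence of finite Borel partitions of $U_{pa(v)}$ that separates points.

At stage $N$, for each $v$ and each cell $C$ of its $N$th partition, draw a uniform permutation $\pi_{v,C}$ of $\{0,\dots,N-1\}$. Also draw uniform numbers $r_{v,C,i}\in[0,1)$ for $0\le i<N$. All draws are independent. Put $\tau_v(j)=x_j$ and, for $a\in C$ and $s\in[0,1)$,

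$$\tau_v\Big(a,\frac{i+s}N\Big)=f_v\Big(\tau a,\ \frac{\pi_{v,C}(i)+\big((s+r_{v,C,i})\bmod1\big)}N\Big).$$

For fixed $a$, the change of tag preserves Lebesgue measure, so $\tau$ is an abstraction.

For fixed $u$ and large $N$, distinct boxes of $\operatorname{sh}(u)$ have distinct triples $(v,C,i)$. Their transformed tags are then within $B^2/N$ of independent uniform variables in total variation. Hence $\operatorname{Law}(\tau u)\to\operatorname{sh}(u)_M(x)$. By dominated convergence, $\mathbb E_\tau[\tau_*Q_U(\mathbf j)]$ converges to $Q^w_M(x)$ on every Borel set. Each of these averages is within $\operatorname{def}(Q)$ of $Q_M(x)$, and so is the limit. ∎

### A.2 Proof of Theorem 4.2

Call two models **equivalent** if their observed state spaces and observed distributions agree. A **sign** is a $\{\pm1\}$-valued variable. Its law is determined by its mean.

**Lemma A.1.** *If $D$ is not admissible, there are equivalent models $M,M'$ and an input $x$ with $D_M(x)\ne D_{M'}(x)$.*

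*Proof.* We first show that it suffices to make the joint laws of all observed boxes differ.

Extend a model $M$ to $M^+$ as follows. Each observed node keeps its old value and mechanism, and also stores a record of the extended states of its observed parents. The record is correct with probability $1-\eta$ and uniform otherwise. This model is positive for $\eta>0$. Its observed distribution is that of $M$ multiplied by the recording kernels, so the extension preserves equivalence. Lift the input in the same way for both models.

Every observed box reaches an output through observed boxes. At $\eta=0$, a fixed function of the extended outputs therefore recovers the old values of all observed boxes. If the joint laws of these values differ, then the extended output laws differ at $\eta=0$. By continuity they also differ for small $\eta>0$.

**Case 1: some district is not plain.** Consider pairs of boxes in one district whose families contain distinct vertices of the same type, one from each family. Choose such a pair at minimal distance, and join it by a shortest path $c_1,\dots,c_k$. Let $h_i$ be a hidden parent shared by $c_i$ and $c_{i+1}$. A single family has distinct types, so $k\ge2$. By minimality, the types $v_i$ of the $c_i$ are distinct, except that possibly $v_1=v_k$.

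Suppose $v_1=v_k$. Then $c_k$ has a parent of the same type as $h_1$. This parent is $h_1$ itself, by definition if $k=2$, and by minimality applied to $c_2,c_k$ otherwise.

Let the type of $h_1$ carry a uniform sign $a$. Let $v_1$ carry a sign with mean $a/2$ in $M$ and mean zero in $M'$. All other nodes are one-valued. These models are equivalent. The product of the signs at $c_1$ and $c_k$ has mean $1/4$ in $M$ and zero in $M'$.

Now suppose that all $v_i$ are distinct. Let $e\ne e'$ be vertices of the same type $z$, in the families of $c_1$ and $c_k$ respectively. Define $M$ by giving the nodes the following coordinates; nodes that receive none are one-valued.

- For each $i<k$, the type of $h_i$ receives an independent uniform sign $a_i$.
- The node $z$ receives a uniform sign $s$. It is independent of the parents of $z$ and of the $a_i$, and it is drawn before any other coordinate of $z$.
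- Each $v_i$ receives a sign $y_i$ with conditional mean

$$\tfrac12\mathbf 1[s=1]\,a_1\quad(i=1),\qquad \tfrac12a_{i-1}a_i\quad(1<i<k),\qquad\tfrac12\mathbf 1[s=-1]\,a_{k-1}\quad(i=k).$$

These mechanisms are positive and respect $G$.

Under $p^M$, condition on $s$. The product of a nonempty proper subset of the $y_i$ has mean zero, because some $a_i$ occurs exactly once. The product of all the $y_i$ has mean zero, because the two indicators are disjoint. The observed distribution is therefore uniform, and $M$ is equivalent to the model $M'$ with uniform kernels.

In $D$, however, $c_1$ and $c_k$ read the different copies $s_e$ and $s_{e'}$. If $e$ is an input, set $s_e=1$, and if $e'$ is an input, set $s_{e'}=-1$. The product of the signs $y_i$ at the boxes $c_i$ then has mean $2^{-k}\Pr(s_e=1,s_{e'}=-1)>0$ in $M$. It has mean zero in $M'$.

**Case 2: all districts are plain, but some type set $S$ is not intrinsic.** The set $S$ is connected, so there is a connected $S'\supsetneq S$ in which each $v\in S'\setminus S$ has a child $\sigma(v)\in S'$.

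In the graph of shared hidden parents, choose a spanning tree $F$ of $S$ and extend it to a spanning tree $F'$ of $S'$. For each edge $e$ of $F'$, place an independent uniform sign $a_e$ at a common hidden parent of its ends. Every observed node is a sign, and it is uniform unless specified below.

- In $M$, each $v\in S'$ has conditional mean $\frac12\prod_{v':\sigma(v')=v}x_{v'}\prod_{e\in F',\,e\ni v}a_e$.
- In $M'$, each $v\in S$ has conditional mean $\theta\prod_{e\in F,\,e\ni v}a_e$, where $\theta\in(0,1)$ satisfies $\theta^{|S|}=\lambda:=2^{-|S'|}$.

Expand the product that defines $q_A$. A term survives averaging over the $a_e$ only if it uses no node of the relevant tree or all of its nodes. In the full term for $M$, every $x_v$ with $v\in S'\setminus S$ occurs twice. Hence, for all $A\subseteq W$,

$$q^M_A=2^{-|A|}\Big(1+\lambda\,\mathbf 1[S'\subseteq A]\prod_{v\in S}x_v\Big),\qquad q^{M'}_A=2^{-|A|}\Big(1+\lambda\,\mathbf 1[S\subseteq A]\prod_{v\in S}x_v\Big).$$

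Taking $A=W$ shows that the models are equivalent. Now evaluate (6) with all inputs and observed boxes equal to $1$. Each factor is positive and is at least as large in $M'$ as in $M$. The factor with type set $S$ is strictly larger, so the joint laws differ. ∎

*Proof of the theorem.* **Sufficiency** follows from (6) and Theorem 3.1.

**Necessity and stability:** Let $Q$ be observational with defect $\delta$, and choose $w$ with $d(Q,Q^w)\le\delta$. Let $b$ be the weight that $w$ gives to non-admissible diagrams. Fix $\varepsilon>0$, and take $U$ with error at most $\varepsilon$ in Lemma 3.1.

For each non-admissible $D$, take the models and input of Lemma A.1 and pass to a large product power. The law of large numbers gives equivalent models $M^D,M'^D$, an input $x^D$ and an event $A_D$ with

$$D_{M^D}(x^D)(A_D)\ge1-\varepsilon,\qquad D_{M'^D}(x^D)(A_D)\le\varepsilon .$$

The models $P=U\otimes\bigotimes_DM^D$ and $P'=U\otimes\bigotimes_DM'^D$ are equivalent. Give both the input $x=(\mathbf j,(x^D)_D)$. Let $A$ be the event that the $U$-component of the output has a non-admissible shape $D$ and the $D$-component lies in $A_D$. Then

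$$Q^w_P(x)(A)\ge b(1-2\varepsilon),\qquad Q^w_{P'}(x)(A)\le2\varepsilon .$$

Since $Q_P=Q_{P'}$, these two probabilities differ by at most $2\delta$. Letting $\varepsilon\to0$ gives $b\le2\delta$. Moving this weight to an admissible diagram yields a mixture within $3\delta$ of $Q$.

It remains to exhibit an admissible diagram. Ignore the inputs, and use one box for each node of $G$ that is in $O$ or is an ancestor of $O$. The districts are plain, and their type sets are the components $S$ of the observed part of this ancestral set. A set $S'$ violating intrinsicness would consist of $S$ and ancestors of $S$. It would thus lie in the ancestral set, contradicting maximality of the component. ∎

### A.3 Proofs of Theorem 4.3 and Corollary 4.3

An **address** is an output position followed by a backward walk in $G$ from its node. Its depth is the length of the walk, and its type is the last node. An unrolling is the same as an equivalence relation $\sim$ on addresses such that:

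1. equivalent addresses have the same type;
2. $\alpha\sim\beta$ implies $\alpha v\sim\beta v$ for every parent type $v$;
3. no address is equivalent to a proper extension of itself.

The boxes are the equivalence classes. These conditions are closed in the product topology on relations, so the space of unrollings is compact and metrizable.

**Sufficiency:** In an unrolling $D$, keep the boxes that have an address of depth less than $n$. Turn their remaining parents into inputs, and give all inputs of type $v$ a fixed value $z_v$. This finite diagram depends only on $\sim$ up to depth $n$.

For fixed functions $g_d$, every pointwise limit of a subsequence of these finite solutions solves all equations of $D$. For a well-posed model, the finite solutions therefore converge almost surely to the unique solution. Thus $D_M$ is the limit of the finite output laws, for any choice of $z$. This shows that $D_M$ does not depend on the representation and is Borel in $D$. Using $z$ and $\tau z$ as boundary values shows that it commutes with abstractions. The same then holds for its integral against $\mu$.

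**Necessity:** Let $Q$ be invariant.

*Step 1: tag models.* Fix $N$. Let $T^0_v$ be a point, and put $T^n_v=\mathbb Z_N\times T^{n-1}_{pa(v)}$. Write $\operatorname{tr}:T^n\to T^{n-1}$ for deletion of the deepest tags. The mechanism of $T^n$ sends $a$ to $(t,\operatorname{tr}a)$, with $t$ uniform. This model is well-posed, because the state of a box is determined by the tags drawn at finitely many boxes.

A point of $T^n_O$ assigns a tag $t_\alpha$ to every address of depth less than $n$. Truncations are abstractions, so the laws $Q_{T^n}$ are the marginals of a single law $\nu_N$ on tags at all addresses. Declare $\alpha\sim\beta$ if they have the same type and the same tag. Along some sequence $N\to\infty$, the law of $\sim$ converges weakly to a measure $\mu$ on equivalence relations. We fix this sequence and this $\mu$.

*Step 2: attaching a model.* Let $M$ be well-posed with representation $\rho$. Realize each $\rho_v$ by a function-valued step function $\varphi_v$ on $[0,1)$ with half-open steps. Fix permutations $\pi_v$ of the $N$ slots.

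Put $E^0_v=M_v$. Let $E^n_v$ consist of the triples $(t,g,b)$ such that $t\in\mathbb Z_N$, the function $g$ is a value of $\varphi_v$ on slot $\pi_v(t)$, and $b\in E^{n-1}_{pa(v)}$. Define the **label** by $\ell(t,g,b)=g(\ell b)$, with $\ell$ the identity on $E^0$. Truncation is $\ell$ on $E^1$, and is $(t,g,b)\mapsto(t,g,\operatorname{tr}b)$ at higher levels. It preserves labels. It is surjective because every value of $M$ is attainable.

On parent values $a$, the mechanism of $E^n$ draws a uniform $r\in[0,1)$ and returns $(t,\varphi_v(r),\operatorname{tr}a)$, where slot $\pi_v(t)$ contains $r$. Every state is attainable. The labels of a solution on an unrolling solve the equations of $M$. Together with the draws $(t,g)$, they determine the solution. Hence $E^n$ is well-posed, and $\ell:E^n\to M$ is an abstraction.

A sample from $Q_{E^n}$ gives tags $t_\alpha$ and functions $g_\alpha$ at depths less than $n$, and labels $x_\alpha$ at depths up to $n$. They satisfy

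$$x_\alpha=g_\alpha\big((x_{\alpha v})_v\big),\tag{7}$$

and the labels at depth zero have law $Q_M$.

*Step 3: retagging.* Fix $k\ge0$. For each type $v$, let $h_v$ be any $\mathbb Z_N$-valued function of the tags and labels reached by backward walks of lengths $1,\dots,k$ from $v$. Put

$$t'_\alpha=t_\alpha+h_{\operatorname{type}(\alpha)}\big((t_{\alpha\gamma},x_{\alpha\gamma})_{1\le|\gamma|\le k}\big).$$

This defines an abstraction $E^{n+k}\to T^n$. Indeed, given the parent states, the new root tag is a fixed translate of a uniform tag, and the deeper new tags are the truncated images of the parents. The map is surjective because its image is closed under the mechanisms of $T^n$, which reach every state in $n$ steps.

By invariance, $t'$ has law $\nu_N$ at depths less than $n$, for every choice of $h$ and $\pi$. We use two special cases.

(a) Let $\alpha,\beta$ have the same type $v$ and depths less than $n$. Under $Q_{E^{n+1}}$, let $A$ be the event that their corresponding parents have equal tags and equal labels. Take $k=1$ and average over a uniformly random function $h_v$. This gives

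$$\Pr(t_\alpha=t_\beta)=\Pr(t_\alpha=t_\beta,\ A)+\Pr(A^c)/N .$$

Hence $\Pr(t_\alpha=t_\beta,\ A^c)\le1/N$.

(b) Let $\alpha\gamma$ be a proper extension of $\alpha$ of the same type. Constant functions $h$ show that $t_\alpha$ is uniform. Taking $h$ to be minus the tag reached by $\gamma$ then shows that $t_\alpha-t_{\alpha\gamma}$ is uniform. Hence $\nu_N(t_\alpha=t_{\alpha\gamma})=1/N$.

Applied to the one-point model, (a) and (b) show that $\mu$ satisfies conditions 2 and 3 almost surely. So $\mu$ is a measure on unrollings.

*Step 4: independent mechanisms.* Draw the $\pi_v$ independently and uniformly, and then sample from $Q_{E^n}$. The tags have the same law for every $\pi$, so they are independent of $\pi$. Given the tags, distinct $\sim$-classes therefore receive slots sampled without replacement within each type, and independently across types.

Each $\varphi_v$ is constant on all but a bounded number of slots. For fixed $n$, the following thus holds up to total variation error $O(1/N)$: given $\sim$, the functions $g_\alpha$ are constant on classes and independent across classes, with laws $\rho_v$. By (a) and (7), labels at depths less than $n-1$ are also constant on classes, except with probability $O(1/N)$.

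Extend $(\sim,g,x)$ arbitrarily to all depths. These triples lie in a countable product of finite sets. Take a weak subsequential limit along the sequence of Step 1, and then another as $n\to\infty$. In the limit:

- $\sim$ is an unrolling $D$ with law $\mu$;
- given $D$, the boxes carry independent functions with laws $\rho_v$;
- the labels are defined on boxes and solve all equations;
- the output labels have law $Q_M$.

Since $M$ is well-posed, the labels are almost surely the unique solution. Therefore $Q_M=\int D_M\,d\mu(D)$.

**Uniqueness:** Under $D_{T^n}$, distinct boxes draw independent uniform tags. Equality of types and tags thus reproduces $D$ at depths less than $n$ with probability $1-O(1/N)$, uniformly in $D$. So $Q$ determines all finite-depth marginals of $\mu$, and these determine $\mu$. ∎

*Proof of Corollary 4.3.* Let $\gamma$ be a backward walk around a directed cycle through $v$, and let $\alpha$ be the output address of $v$. Take $n>|\gamma|$ and $N\ge2$. If $x\in T^n_V$ has positive kernel product, then each entry records the truncation of the entries at its parents. Following the cycle gives $t_\alpha=t_{\alpha\gamma}$. By (b), an invariant semantics gives this event probability $1/N<1$. ∎
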